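# An Exponential Gap Between Pure Local and Central Differential Privacy in Nonconvex Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aggregative optimization, agents interact only through an $r$-dimensional aggregate and never need to disclose their decisions. One may therefore hope that the cost of local differential privacy (LDP) is polynomial in $r$ and independent of the decision dimension $n$. We disprove this for smooth nonconvex losses. For every large $K$, we construct a two-agent problem in which $r$, $\log n$, and the inverse of the target gradient norm are polynomial in $K$. On this problem, every pure $1$-LDP protocol with at most $2^K$ records per agent and $2^K$ rounds fails for some data distributions. Computation and message lengths are unrestricted. Without privacy, polynomially many records and short messages suffice. We prove that a trusted curator with unlimited computation also needs only polynomially many records, independently of $n$, for all normalized Lipschitz and smooth losses with a bounded aggregate. For the same class, we give a one-round LDP protocol whose sample size is independent of $n$ and exponential in $r$.

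## I. Introduction

Aggregative optimization describes a team whose costs are coupled through one average quantity [2]. With $m$ agents, the problem is

$$\min_x\ F(x)=\sum_{i=1}^m f_i(x_i,g(x)),\qquad g(x)=\frac1m\sum_{i=1}^m g_i(x_i).\tag{1}$$

Agent $i$ chooses $x_i\in\mathbb R^{n_i}$ and knows $f_i$ and $g_i$ through random data. The aggregate $g(x)$ lies in $\mathbb R^r$, and $r$ is often far smaller than $n=\sum_i n_i$.

Without privacy, gradient descent exchanges only $r$-dimensional vectors, and the sample size needed to reach $\|\nabla F\|\le\alpha$ does not depend on $n$. Chen and Wang [1] studied (1) under LDP with a finite total budget. To keep the trajectories of adjacent datasets from drifting apart, their algorithm perturbs and exchanges all $n$ coordinates. Its constants grow polynomially with $n$. Yet in their experiments each $x_i$ is a neural network, while the aggregate is one number. Is the dependence on $n$ a feature of that algorithm, or does local privacy force it?

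Earlier results do not settle this question. Lower bounds for private stationary points, such as [3], require the point to be published. When local variables stay hidden, privacy costs that do not involve their dimension have been reported for convex problems [4]–[6]. Communication complexity yields strong limits on privacy without a curator [7], [8]. It cannot be applied to (1) directly, however, because gradient descent finds stationary points with little communication.

In this article, we show that under LDP the dependence on $n$ can be removed only at a superpolynomial price, whereas a curator can remove it at a polynomial price. All results concern Lipschitz and smooth losses with a bounded aggregate (Assumption 1). Our contributions are the following.

- **A lower bound without computational restrictions (Theorem 1).** There are two-agent problems with $r$, $1/\alpha$, and $\log n$ polynomial in $K$ that no pure $1$-LDP protocol solves with $2^K$ records per agent in $2^K$ rounds. This covers every algorithm in the streaming model of [1] with budget at most one and at most $2^K$ iterations.
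- **A polynomial upper bound with a curator (Theorem 2).** If computation is unlimited, $\operatorname{poly}(m,r,1/\alpha)/\varepsilon^2$ records per agent suffice for every $n$. The privacy proof needs no bound on the sensitivity of the trajectory. Together with Theorem 1, this gives an exponential gap between the two trust models.
- **A dimension-free LDP protocol (Theorem 3).** If computation is unlimited, one round and $(2m/\alpha)^{O(r)}/\varepsilon^2$ records per agent suffice for every $n$. Hence Theorem 1 is sharp up to a polynomial in the exponent.

The idea of the lower bound is as follows. At a stationary point, agent 1 must hold a vector correlated with the mean of its data. Such a vector singles out some of its records. Our losses encode in the aggregate a short list containing the name of one of these records, and agent 2 must copy the aggregate. This violates privacy. By Theorem 2, no smooth construction can force a violation at all stationary points. We arrange that every exception encodes an approximate fixed point of a map split between the agents, and such a point takes exponential communication to find.

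We use the fixed-point lower bound of Ganor, Karthik, and Pálvölgyi [9], which builds on [10], [11], and the link between pure privacy and communication from [7]. The tracing step follows the fingerprinting method [12], [13]. Our tube-shaped potential is in the spirit of [14]. An alternative of the form "consistent computation or fixed point" also appears in the query lower bound for min-max optimization in [15]. Theorem 2 adapts the argument behind Karasev's topological central point theorem [16]. The closest private mechanism that we know [17] returns a point in the convex hull of a statistic's values, which does not suffice for nonconvex stationarity. Theorem 3 uses subsample-and-aggregate [18].

Sec. II sets up the problem. Sec. III constructs the hard instance, and Sec. IV analyzes its stationary points. Sec. V proves the lower bound. Sec. VI gives the upper bounds, and Sec. VII concludes.

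*Notations:* We write $[B]=\{1,\dots,B\}$ and use $\|\cdot\|$ for Euclidean and operator norms. The letters $C$ and $c$ denote positive absolute constants when not used as indices. We set $\psi(z)=\sqrt{1+\|z\|^2}$ and $\hat z=z/\psi(z)$. We fix a smooth nondecreasing function $\gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. All auxiliary scalar cutoffs have bounded derivatives. A $C^2$ map is *tame* if its first and second derivatives are bounded by $\operatorname{poly}(K)$.

## II. Preliminaries and Problem Formulation

### A. Distributed stochastic aggregative optimization

Agent $i$ holds $T$ independent records from an unknown distribution $\mathcal P_i$, and

$$f_i(x,y)=\mathbb E_{\xi\sim\mathcal P_i}\,h_i(x,y;\xi),\qquad g_i(x)=\mathbb E_{\xi\sim\mathcal P_i}\,l_i(x;\xi).$$

The losses $h_i$ and $l_i$ are public. One record bundles the two data points that an agent receives per iteration in [1]. As in the nonconvex case of [1], the decisions are unconstrained.

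**Assumption 1.** For every record $\xi$, the maps $h_i(\cdot,\cdot;\xi)$ and $l_i(\cdot;\xi)$ and their first derivatives are $1$-Lipschitz. Moreover, $\|l_i\|\le1$, $h_i\ge0$, and $h_i(0,\cdot;\xi)\le1$.

We call $x$ *$\alpha$-stationary* if $\|\nabla F(x)\|\le\alpha$.

### B. Local differential privacy

In each round of a *protocol*, the agents speak once, in turn, and everyone sees every message. A message may take values in any standard Borel space. Its law may depend arbitrarily on the sender's dataset and on earlier messages. At the end, agent $i$ draws $x_i$ using its dataset and the transcript, and does not publish it. Private memory would add no power, since an agent can resample it from its conditional law.

**Definition 1.** A protocol is *$\varepsilon$-LDP* if replacing one record of one agent changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$.

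The agentwise condition of [1] implies this one, because the law of the transcript factors over the speakers. An algorithm run for $T$ iterations in the model of [1] is a protocol with $T$ records and $T$ rounds.

**Definition 2.** An *$\varepsilon$-private curator* sees all datasets and publishes one message whose law satisfies the same inequality. Each agent then computes $x_i$ from that message and its own dataset.

## III. A Hard Two-Agent Aggregative Optimization Problem

Throughout Secs. III–V, $K$ is a large integer, $k=2^K$, and $B=2K^2$.

### A. A fixed-point problem split between the agents

**Lemma 1** ([9, Corollary 1.3])**.** There are constants $\Lambda\ge1$ and $\eta\in(0,1/10)$ with the following property. Suppose player $i\in\{1,2\}$ holds a map $\varphi_i:[0,1]^B\to[0,1]^{B/2}$ that is $\Lambda$-Lipschitz in the maximum norm, and let $\varphi=(\varphi_1,\varphi_2)$. Finding $\rho$ with $\|\varphi(\rho)-\rho\|_\infty\le3\eta$ has bounded-error randomized communication complexity $2^{\Omega(B)}$.

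We take $4\eta$ below the accuracy constant of [9], so shared randomness may be allowed. Indeed, the players can round their inputs to an $\eta$-net of size $2^{2^{O(B)}}$, after which Newman's theorem [19] removes shared randomness at a cost of $O(B)$ bits.

Let $\Pi$ be the projection onto $[0,1]^B$, and put $\Delta(\rho)=\varphi(\Pi\rho)-\rho$ for $\rho\in\mathbb R^B$. This map is $2\Lambda$-Lipschitz in the maximum norm. Call $\rho$ a *solution* if $\|\Delta(\rho)\|_\infty\le2\eta$. If $\rho$ is a solution, so is $\Pi\rho$.

**Lemma 2.** There are tame functions $\omega_0,\dots,\omega_B\ge0$ on $\mathbb R^B$ that sum to one and do not depend on $\varphi$, and tame functions $\beta_{cb}:\mathbb R^B\to[-1,1]$ determined by $\Delta_b$, such that:

(i) $\beta_{cb}(\rho)\in\{\pm1\}$ whenever $\omega_c(\rho)>0$;

(ii) $G_b:=\sum_c\omega_c\beta_{cb}$ equals $\operatorname{sign}\Delta_b$ wherever $|\Delta_b|>\eta$.

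*Proof.* See Appendix A. ∎

In particular,

$$G_b(\rho)=1\ \text{ if }\rho_b\le-\tfrac12,\qquad G_b(\rho)=-1\ \text{ if }\rho_b\ge\tfrac32.\tag{2}$$

### B. Reducing many names to a short list

The *names* are the $N=k^3$ elements of $[k]\times[k^2]$. The *buckets* are the elements of $[B]\times\{\pm1\}$. Let $R=3KB^2+1$, and fix maps $H_1,\dots,H_R$ from names to buckets such that

$$\text{every set of }B^2\text{ names is mapped onto all buckets by some }H_t.\tag{3}$$

Such maps exist. A random map fails for a given set with probability at most $2Be^{-B/2}\le1/2$, and $N^{B^2}2^{-R}<1$.

Choose a smooth $\nu$ with $\nu(t)\ge\max\{t,1/8\}$ and $\nu(t)=t$ for $t\ge1/4$. To *normalize* a nonnegative vector $p$ means to divide it by $\nu(\sum_a p_a)$.

**Procedure 1.** The inputs are scores $\theta\in\mathbb R^N$ and signs $\pi^t_{cb}$, where $t\in[R]$, $0\le c\le B$, and $b>B/2$. Let $p^1$ be the normalization of $(\gamma(10k\theta_a))_a$. For $t=1,\dots,R$:

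1. Let $p^t(b,\sigma)$ be the weight of $H_t^{-1}(b,\sigma)$, and set $\rho^t_b=\frac12+8B\big(p^t(b,1)-p^t(b,-1)\big)$.
2. Set $\tilde G_b^t=G_b(\rho^t)$ for $b\le B/2$, and $\tilde G_b^t=\sum_c\omega_c(\rho^t)\pi^t_{cb}$ for $b>B/2$.
3. Multiply each weight in $H_t^{-1}(b,\sigma)$ by $1-\gamma(\sigma\tilde G^t_b)$, and normalize to obtain $p^{t+1}$.

The procedure uses only $\varphi_1$. The signs $\pi$ stand for the replies of agent 2. The *true run* is the run in which $\tilde G^t=G(\rho^t)$ for all $t$. It results whenever $\pi^t_{cb}=\beta_{cb}(\rho^t)$ for all entries with $\omega_c(\rho^t)>0$.

We next build a potential that enforces the true run. List the triples $i=(t,c,b)$ in order of increasing $t$, and introduce a real variable $u_i$ for each. Draw independent signs with $\mathbb P(\pi_i=1)=\gamma(u_i+1/2)$, and define

$$Y(\theta,u)=(Y^1,\dots,Y^R)=\mathbb E_\pi(\rho^1,\dots,\rho^R).$$

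Since $|\rho_b^t|\le9B$ and $Y$ is multilinear in the probabilities, $Y$ is tame in $u$, uniformly in $\theta$. Each step of the procedure has first and second derivatives bounded by $\operatorname{poly}(N)$. Hence $Y$ and all its first and second derivatives are bounded by an integer $M=2^{\operatorname{poly}(K)}$.

Let $\tau$ be smooth and nondecreasing, with $|\tau|\le3$ and $\tau(t)=t$ on $[-2,2]$. Put $P(t)=\int_0^{|t|}\gamma(t'-1)\,dt'$, and define

$$W(\bar u,Y)=\sum_i(e_i^2-16)\prod_{i'<i}\gamma(2-8|e_{i'}|),\qquad e_{(t,c,b)}=\bar u_{(t,c,b)}-\beta_{cb}(Y^t),$$

$$U(\theta,u)=W\big(\tau(u),Y(\theta,u)\big)+\sum_iP(u_i).$$

Here $\tau$ acts coordinatewise. The function $W$ uses only $\varphi_2$.

### C. Storing a vector at high precision

The map $Y$ is too steep in $\theta$ to appear in a smooth loss. We will compute $\theta$ from a vector $w\in\mathbb R^d$ that moves exponentially slowly as the decision moves. Set

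$$\varsigma=\frac1{MN},\qquad d=4k^6\varsigma^{-4},\qquad J=\lceil\log_2(MNd)\rceil=\operatorname{poly}(K).$$

Let $\Sigma$ be a $6$-wise independent multiset of vectors in $\{\pm1\}^d$, of size $\operatorname{poly}(d)$ [20]. Define

$$E(w)=|\Sigma|^{-1/2}\big(\cos\langle\sigma,w\rangle,\ \sin\langle\sigma,w\rangle\big)_{\sigma\in\Sigma},$$

$$\Phi(w,s)=\big(w,\ \gamma(s-1)E(2w),\ \dots,\ \gamma(s-J)E(2^Jw)\big),$$

$$q(z,s)=\min_w\|z-\Phi(w,s)\|^2.$$

Increasing the scalar $s$ switches on finer copies of $w$. We write $z=(z_0,z_+)$, where $z_0\in\mathbb R^d$ is the first block.

**Lemma 3.** There are absolute constants $C_0\ge1$ and $0<\delta\le1/(100C_0)$ such that the following holds on $\{q<\delta^2\}$. The minimizer $w=w(z,s)$ is unique and $C^2$, and

$$\nabla_zq=2(z-\Phi),\qquad\partial_sq=-2\langle z-\Phi,\partial_s\Phi\rangle,\qquad\|(\partial_s\Phi,1)\|\le C_0.$$

The first and second derivatives of $q$ are bounded by $C_0$. Where $s\ge J+1$, those of $w$ are bounded by $C_02^{-J}$.

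*Proof.* See Appendix A. ∎

Consequently, the two cutoffs

$$\chi=\max\{0,1-q/\delta^2\}^3,\qquad\Gamma=\gamma(s-J-1)\,\gamma(2-4q/\delta^2)$$

are tame. Also fix a smooth $\mu$ with $0\le\mu\le J+5$, $0\le\mu'\le1$, and $\mu'=1$ on $[-1,J+2]$.

### D. Losses and data distributions

The decision $x_1$ consists of $B$ *slots* $(z^b,s_b,u^b)$. We write $w_b$, $\chi_b$, and $\Gamma_b$ for the quantities above in slot $b$. A record of agent 1 is a triple $(\varphi_1,v,Q)$ with $v\in\mathbb R^d$ and $Q\in\mathbb R^{N\times d}$. The losses treat $v$ as zero if $\|v\|>2$, and $Q$ as zero if its Frobenius norm exceeds $Nd$. A record of agent 2 is a map $\varphi_2$.

Let $l_2=0$. Let $l_1$ be twice the vector with the following blocks, for $b\in[B]$:

$$\rho^0_b=3-10\langle\hat z_0^b,v\rangle,\quad\zeta_b=\chi_b\,\mu(s_b),\quad\bar u^b=\tau(u^b),\quad\bar Y^b=\Gamma_b\,Y(Q\hat w_b,u^b).\tag{4}$$

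The last block is zero when $\Gamma_b=0$. The dimension of (4) is $r=\operatorname{poly}(K)$, and agent 2 chooses $x_2\in\mathbb R^r$. Reading $\rho^0$, $\zeta$, $\bar u$, and $\bar Y$ from the argument $y$, define

$$h_1=\sum_b\Big[\psi(z^b_+,s_b)+A_2\big(2\psi(z^b_0)-\langle z_0^b,v\rangle\big)-A_3\chi_b+\lambda\sum_iP(u_i^b)\Big]-A_1\sum_{b\le B/2}\zeta_bG_b(\rho^0),$$

$$h_2=-A_1\sum_{b>B/2}\zeta_bG_b(\rho^0)+\lambda\sum_bW(\bar u^b,\bar Y^b)+\lambda'\psi(x_2-y).$$

The numbers $A_1$, $A_2$, $A_3$, $1/\lambda$, and $1/\lambda'$ are polynomial in $K$ and are fixed below. In both losses, $y$ is first clipped smoothly. The clipping is the identity on a box of side $\operatorname{poly}(K)$ containing all values of (4).

By Lemma 3 and $2^J\ge MNd$, all losses are tame. Also, $\|l_1\|$, $-h_i$, and $h_i(0,\cdot)$ are bounded above by $\operatorname{poly}(K)$. Shifting $h_i$ and rescaling $y$ and $h_i$ therefore gives Assumption 1, and divides $\nabla F$ by a factor $\operatorname{poly}(K)$. We analyze the unscaled losses. The total decision dimension is $n\le2^{\operatorname{poly}(K)}$.

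The distributions are chosen at random. Let $v_1,\dots,v_k\in\mathbb R^d$ be centered and jointly Gaussian, with

$$\operatorname{Cov}(v_j,v_{j'})=(1+\mathbf 1_{j=j'})I_d/d.$$

Put

$$\bar v=\frac1k\sum_jv_j,\qquad\tilde v_j=v_j-\frac1k\sum_{j'\ne j}v_{j'}.$$

Then $\sum_j\tilde v_j=\bar v$. Computing covariances shows that

$$\tilde v_j\sim\mathcal N\big(0,(1+1/k)I_d/d\big)\ \text{ is independent of }(v_{j'})_{j'\neq j}.\tag{5}$$

Choose independent uniform $a_1,\dots,a_k\in[k^2]$, and call $(j,a_j)$ the $j$th *true name*. Let $\bar Q$ have row $\tilde v_j^\top$ at $(j,a_j)$ for each $j$, and zero rows elsewhere.

Given these choices, a record of agent 1 is $(\varphi_1,v_j,\bar Q+\varsigma Z)$. Here $j\in[k]$ is uniform, and $Z$ has independent standard Gaussian entries. Every record of agent 2 equals $\varphi_2$.

Call the distributions *regular* if $\|v_j\|\le2$ for all $j$ and $0.9\le\|\bar v\|\le1.1$. By Chebyshev's inequality, they are regular with probability $1-o(1)$.

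**Remark 1.** The noise $\varsigma Z$ hardly changes $Q\hat w$ for any fixed $w$. Each of its rows, however, has a large norm. It will hide the true names even from an agent that inspects its records with unlimited computation.

## IV. Stationarity Analysis

Fix regular distributions. The population objective is

$$F=V+\lambda\sum_bU_b+\lambda'\psi(x_2-g(x)),$$

where

$$U_b=W\big(\tau(u^b),\,\Gamma_b\,\mathbb E_QY(Q\hat w_b,u^b)\big)+\sum_iP(u^b_i),$$

$$V=\sum_b\Big[\psi(z^b_+,s_b)+A_2\big(2\psi(z^b_0)-\langle z_0^b,\bar v\rangle\big)-\chi_b\big(A_3+A_1\mu(s_b)G_b(\rho^0)\big)\Big],$$

and $\rho_b^0=3-10\langle\hat z^b_0,\bar v\rangle$. We treat the two potentials separately.

**Lemma 4.** (i) Suppose $\max_a\theta_a\ge1/(10k)$. In the true run, there is a name $a$ with $\theta_a>0$ such that $H_t(a)\neq(b,\sigma)$ whenever $G_b(\rho^t)=\sigma\in\{\pm1\}$.

(ii) If $\|\nabla_uU(\theta,u)\|\le1/4$, then $Y(\theta,u)$ equals the sequence $(\rho^1,\dots,\rho^R)$ of the true run.

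**Lemma 5.** There are an absolute constant $c_0\in(0,1)$ and numbers $A_1,A_2,A_3\le\operatorname{poly}(K)$, depending only on $K$, with the following property. If $\|\nabla V\|\le c_0$ and $|G_b(\rho^0)|=1$, then $\Gamma_b=1$ and $\langle\hat w_b,\bar v\rangle\ge0.1$.

*Proofs.* See Appendix B. ∎

Let $L=\operatorname{poly}(K)\ge1$ bound the first derivatives of $g$ and $\sum_bU_b$. Set

$$\lambda=\frac{c_0}{4L},\qquad\lambda'=\frac{\lambda}{20L},\qquad\alpha_0=\frac{\lambda'\eta}{100\Lambda}.$$

We now describe what can be read from $x_2$. It has $1+BR$ blocks in $\mathbb R^B$ at the positions of $\rho^0$ and $(\bar Y^b)^t$. Call these its *candidates*.

Suppose no candidate is a solution. For candidate $(b,t)$, take the first coordinate at which $|\Delta|>2\eta$, together with the sign of $\Delta$ there. This pair is a bucket $o_{bt}$. Define

$$\mathcal L(x_2)=\bigcup_b\{a:\ H_t(a)\ne o_{bt}\text{ for all }t\}.$$

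If some candidate is a solution, put $\mathcal L(x_2)=\emptyset$. By (3), we always have $|\mathcal L(x_2)|\le B^3$. The map $\mathcal L$ depends on $\varphi$, but not on the vectors $v_j$ or the true names.

**Proposition 1.** For regular distributions, if $\|\nabla F(x)\|\le\alpha_0$, then some candidate in $x_2$ is a solution or $\mathcal L(x_2)$ contains a true name.

*Proof.* The gradients in $x_2$, in $(z,s)$, and in $u^b$ give, respectively,

$$\|x_2-g(x)\|\le\frac{\eta}{50\Lambda},\qquad\|\nabla V\|\le c_0,\qquad\|\nabla_{u^b}U_b\|\le\frac1{10}.$$

Suppose no candidate is a solution. Then $|\Delta_b(\rho^0)|>\eta$ for some $b$, so $|G_b(\rho^0)|=1$. Lemma 5 gives $\Gamma_b=1$ and $\langle\hat w_b,\bar v\rangle\ge0.1$.

Put $\theta=\bar Q\hat w_b$. This vector vanishes outside the $k$ true names, and its entries sum to $\langle\hat w_b,\bar v\rangle$. Hence $\max_a\theta_a\ge1/(10k)$.

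We have $\mathbb E\|Z\hat w_b\|\le\sqrt N$. Also $\mathbb E\|Q\|_F^2\le16k+Nd$, so $Q$ is truncated with probability at most $2/(Nd)$. Therefore $\mathbb E_QY(Q\hat w_b,u^b)$ differs from $Y(\theta,u^b)$ by at most

$$M\varsigma\sqrt N+\frac{4M}{Nd}\le\frac1k,$$

and the same holds for their derivatives in $u^b$. It follows that

$$\|\nabla_uU(\theta,u^b)\|\le\frac1{10}+\frac{\operatorname{poly}(K)}k\le\frac14.$$

By Lemma 4(ii), candidate $(b,t)$ is within $\eta/(2\Lambda)$ of the point $\rho^t$ of the true run. If $o_{bt}=(b',\sigma)$, then $\sigma\Delta_{b'}(\rho^t)>\eta$, and so $G_{b'}(\rho^t)=\sigma$. Lemma 4(i) supplies a name with positive score that avoids all these buckets. It is a true name and belongs to $\mathcal L(x_2)$. ∎

## V. Privacy Analysis

**Theorem 1.** There is an absolute constant $C$ such that, for every sufficiently large integer $K$, there are losses satisfying Assumption 1 with

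$$m=2,\qquad r\le K^C,\qquad n\le2^{K^C},$$

and the following property. For every $1$-LDP protocol with at most $2^K$ records per agent and at most $2^K$ rounds, there are data distributions for which

$$\mathbb P\big(\|\nabla F(x)\|\le K^{-C}\big)<\frac12.$$

*Proof.* Take the losses of Sec. III. Both $1/\alpha_0$ and the rescaling factor are polynomial in $K$. It therefore suffices to rule out a protocol that, for the unscaled losses and all distributions, is $\alpha_0$-stationary with probability at least $1/2$.

Suppose such a protocol exists, with $T\le k$ records per agent. Fix $\varphi$, draw the distributions and the data as in Sec. III-D, and run it. We do not condition on regularity.

*Step 1: True names stay hidden.* Fix $j\in[k]$. Condition on the indices used in the $T$ records of agent 1, and let $T_j$ of them equal $j$. Form a modified dataset by replacing the entry $v_j$ by zero in those records, leaving all matrices unchanged.

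Agent 2 computes $x_2$ from the transcript and $\varphi_2$. Applying Definition 1 $T_j$ times gives

$$\mathbb P\big((j,a_j)\in\mathcal L\big)\le e^{T_j}\,\mathbb P_{\rm mod}\big((j,a_j)\in\mathcal L\big).\tag{6}$$

Condition also on $(v_{j'})_{j'\ne j}$ and on all true names. For $j'\ne j$, the vector $\tilde v_{j'}+\tilde v_j/k$ is then fixed. Hence

$$\bar Q=Q'+\iota\,\tilde v_j^\top,$$

where $Q'$ does not depend on $a_j$ or $\tilde v_j$. The vector $\iota$ has entry $1$ at $(j,a_j)$, entry $-1/k$ at the other true names, and zeros elsewhere. Thus $\|\iota\|^2\le2$.

Compare the $T$ matrices $Q'+\iota\tilde v_j^\top+\varsigma Z_t$ with the matrices $Q'+\varsigma Z_t$. Subtract $Q'$, stack the $TN$ rows, and rotate so that $(\iota,\dots,\iota)$ becomes the first coordinate direction. By (5), the two laws differ only in the first row. Its covariance is $(1+\varrho)\varsigma^2I_d$ in one case and $\varsigma^2I_d$ in the other, where $\varrho\le4k/(d\varsigma^2)$. The relative entropy is

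$$\frac d2\big(\varrho-\ln(1+\varrho)\big)\le\frac{d\varrho^2}4\le\frac{4k^2}{d\varsigma^4}=k^{-4}.$$

By Pinsker's inequality, the total variation distance is at most $k^{-2}$.

With the matrices $Q'+\varsigma Z_t$, the modified dataset does not depend on $a_j$. Averaging over $a_j$ therefore gives

$$\mathbb P_{\rm mod}\big((j,a_j)\in\mathcal L\big)\le\frac{B^3+1}{k^2}.$$

Moreover, $\mathbb Ee^{T_j}=(1+(e-1)/k)^T\le6$. Averaging (6) over the indices and summing over $j$, we obtain

$$\mathbb P(\mathcal L\text{ contains a true name})\le\frac{6(B^3+1)}k=o(1).$$

By Proposition 1, for every $\varphi$, some candidate in $x_2$ is a solution with probability at least $0.4$.

*Step 2: The protocol can be simulated with few bits.* Consider two players holding $\varphi_1$ and $\varphi_2$. Each can generate its own dataset. Fix any public pair of reference datasets.

The actual and reference datasets differ in at most $2T$ records. Thus the likelihood ratio of each transcript prefix lies in $[e^{-2T},e^{2T}]$ almost surely. The conditional law of the next message consequently has density at most $e^{4T}$ with respect to its reference conditional law.

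Using shared randomness, the players draw independent samples from the reference conditional law. The speaker accepts each sample with probability equal to its density divided by $e^{4T}$, and sends the index of the first accepted sample. This reproduces the message exactly. The index has mean $e^{4T}$, so it costs $O(T)$ bits in expectation.

There are at most $2k$ messages. By Markov's inequality, the simulation can be cut off at $O(k^2)$ bits with a loss of $0.01$ in probability.

Player 2 now draws $x_2$, projects its candidates onto the cube, and sends them to precision $\eta/(2\Lambda)$. Each player checks its own coordinates of $\Delta$. This costs $\operatorname{poly}(K)$ bits and yields a verified $3\eta$-approximate fixed point with probability at least $0.39$.

A constant number of repetitions solves the problem of Lemma 1 with $O(4^K)$ bits. This contradicts the lower bound $2^{\Omega(K^2)}$. ∎

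**Remark 2.** Pure privacy and the limit on rounds are needed only in Step 2. The theorem also holds for $(1,4^{-K})$-differentially private transcripts of at most $2^K$ bits. In that case no simulation is needed, and (6) gains the term $T_je^{T_j}k^{-2}$, whose expectations sum to $O(1/k)$. We make no claim for approximate privacy with unbounded messages.

**Remark 3.** At time $T=2^K$, Theorem 1 gives $\mathbb E\|\nabla F\|^2\ge\frac12(\log_2T)^{-2C}$. Hence no $1$-LDP algorithm in the streaming model has a guarantee of the form $\operatorname{poly}(r,\log n)\,T^{-c}$ under Assumption 1, for any $c>0$.

## VI. Dimension-Free Private Algorithms

**Theorem 2.** Under Assumption 1, for $\alpha,\varepsilon\in(0,1]$, there is an $\varepsilon$-private curator with which the agents reach an $\alpha$-stationary point with probability at least $0.9$. It uses $\operatorname{poly}(m,r,1/\alpha)/\varepsilon^2$ records per agent, independently of $n$.

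**Theorem 3.** Under the same conditions, a one-round $\varepsilon$-LDP protocol achieves the same guarantee with $(2m/\alpha)^{O(r)}/\varepsilon^2$ records per agent, independently of $n$.

*Proofs.* See Appendix C. ∎

Neither algorithm is claimed to be computationally efficient. The curator considers gradient descent under all weightings of blocks of data. It scores each possible transcript by a topological invariant of the set of weightings that produce it. One record changes this score by at most one, however far it moves the trajectory.

**Corollary 1.** Fix $m=2$, $\varepsilon=1$, and $\alpha=1/r$. Let $T^*(r)$ be the least $T$ such that, for all losses satisfying Assumption 1 in any dimension $n$, some LDP protocol with $T$ records per agent and at most $T$ rounds succeeds with probability at least $1/2$ on all distributions. For large $r$,

$$2^{r^c}\le T^*(r)\le2^{Cr\log r}.$$

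With a curator, $r^{O(1)}$ records per agent suffice.

*Proof.* Apply Theorem 1 with $K=\lfloor r^{1/C}\rfloor$, padding the aggregate with zeros. The upper bounds are Theorems 3 and 2. ∎

## VII. Conclusions

Keeping decisions hidden does not make smooth nonconvex aggregative optimization inexpensive under pure LDP. In the streaming model, with two agents, budget one, and gradient norm $1/r$, the best sample size valid for all $n$ is $2^{r^{\Theta(1)}}$. It becomes polynomial if privacy is dropped or a computationally unbounded curator is available. Our lower bound uses worst-case losses, and as a function of the decision dimension it is $\exp((\log n)^c)$. Whether a polynomial dependence on $n$ is necessary remains open, as does the case of approximate privacy with unbounded messages.

## Appendix

### A. Auxiliary lemmas

*Proof of Lemma 2.* Let $h=\eta/(2\Lambda)$ and $h'=h/(8(B+1))$. For $c=0,\dots,B$, take the cubic grid of side $h$ shifted by $ch/(B+1)$ in every coordinate.

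Using products of scalar cutoffs, choose tame functions $\omega'_c$ and $\omega''_c$ with values in $[0,1]$ as follows. The function $\omega'_c$ vanishes within $h'$ of the walls of grid $c$, and equals one at distance at least $2h'$. The function $\omega''_c$ vanishes within $h'/2$ of these walls, and equals one at distance at least $h'$.

Each of the $B$ coordinates of a point is within $2h'$ of a wall for at most one of the $B+1$ grids. Hence $\sum_c\omega'_c\ge1$. Put

$$\omega_c=\frac{\omega'_c}{\sum_{c'}\omega'_{c'}},\qquad\beta_{cb}(\rho)=\omega''_c(\rho)\operatorname{sign}\Delta_b(\rho^{(c)}),$$

where $\rho^{(c)}$ is the center of the cell of grid $c$ containing $\rho$, and $\operatorname{sign}0=1$. Part (i) is immediate. Part (ii) follows from $|\Delta_b(\rho)-\Delta_b(\rho^{(c)})|\le\eta/2$. ∎

*Proof of Lemma 3.* The first six moments of $\langle\sigma,\xi\rangle$ over $\sigma\in\Sigma$ are those of a Rademacher sum. Hence $\|E\|=1$ and $\|DE(w)\xi\|=\|\xi\|$. By Hölder's inequality, $\|D^2E\|\le\sqrt3$ and $\|D^3E\|\le\sqrt{15}$. In particular,

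$$\|E(w)-E(w')\|\ge\tfrac12\|w-w'\|\quad\text{if }\|w-w'\|\le\tfrac12.\tag{7}$$

Let $j$ be the largest $t\in[J]$ with $s\ge t+1$, or zero if there is none. Near $s$, the levels beyond $j+1$ vanish. Use the variable $\tilde w=2^jw$. Summing geometric series shows that the derivatives of $\Phi$ of orders one to three in $(\tilde w,s)$ are bounded by an absolute constant. Level $j$, or the first block when $j=0$, gives $\|\partial_{\tilde w}\Phi\,\xi\|\ge\|\xi\|$.

A minimizer exists because the first block of $\Phi$ is $w$. Suppose $w$ and $w'$ are minimizers and $q<\delta^2$. Each block of $\Phi(w,s)-\Phi(w',s)$ has norm at most $2\delta$. Thus $\|w-w'\|\le2\delta$, and induction using (7) gives $2^t\|w-w'\|\le4\delta$ for all $t\le j$.

On the segment between the two minimizers, we therefore have $\|z-\Phi\|\le C\delta$. There the Hessian of $\|z-\Phi\|^2$ in $\tilde w$ is at least $2-C\delta\ge1$, for small $\delta$. So $w=w'$.

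Uniqueness makes the minimizer continuous. The implicit function theorem then shows that $\tilde w(z,s)$ is $C^2$, with first and second derivatives bounded by absolute constants. The envelope theorem gives the formulas and bounds for $q$. Finally, $j=J$ when $s\ge J+1$. None of the constants increases when $\delta$ is decreased. ∎

### B. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* (i) The vector $p^1$ is a probability vector supported on names with positive scores. Suppose $p^t$ is a probability vector. In each pair $(b,\pm1)$, at least one bucket keeps its full weight. If the two weights differ by at least $1/(8B)$, then (2) shows that the heavier bucket does. The total retained weight is thus at least $1/2-1/8>1/4$, and $p^{t+1}$ is again a probability vector.

Supports never grow, and bucket $(b,\sigma)$ is erased when $G_b(\rho^t)=\sigma$. Any name in the support of $p^{R+1}$ has the required properties.

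(ii) We first claim that if $|e_i|<1/4$ for all entries of rounds before $t$, then $Y^t$ equals the true $\rho^t$ on a neighborhood of $u$. This is clear for $t=1$. Suppose it holds for the earlier rounds. Consider an earlier entry $i=(t',c,b)$ with $\omega_c(\rho^{t'})>0$. Then $u_i$ is within $1/4$ of $\beta_{cb}(\rho^{t'})=\pm1$. Hence $\pi_i$ equals this sign almost surely, at $u$ and at nearby points. The claim follows.

Now suppose that some $|e_i|>1/8$, and take the first such $i$. For $i'<i$, the residual $e_{i'}$ does not depend on $u_i$. For $i'>i$, the derivative $\partial W/\partial e_{i'}$ vanishes unless all residuals before $i'$ have modulus below $1/4$. In that case the claim gives $\partial e_{i'}/\partial u_i=0$. Therefore

$$\frac{\partial U}{\partial u_i}=\tau'(u_i)\frac{\partial W}{\partial e_i}+P'(u_i).$$

All cutoff factors before $i$ equal one. So $\partial W/\partial e_i$ is $2e_i$ plus the derivative of $\gamma(2-8|e_i|)$ multiplied by a sum of later terms. That sum is nonpositive, because every residual has modulus at most $4$. Thus $\partial W/\partial e_i$ has the sign of $e_i$ and modulus greater than $1/4$.

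The term $P'(u_i)$ is zero or has the same sign, since $|\beta_{cb}|\le1$. Moreover, $\tau'(u_i)=1$ or $|P'(u_i)|=1$. Hence $|\partial U/\partial u_i|>1/4$, a contradiction. All residuals therefore have modulus at most $1/8$, and the claim completes the proof. ∎

*Proof of Lemma 5.* Let $A_1=4(C_0+1)$ and $c_0=\delta/20$. Let $L_0=\operatorname{poly}(K)$ bound the gradient of $A_1\sum_b\chi_b\mu(s_b)G_b(\rho^0)$. Set

$$A_2=100(L_0+1),\qquad A_3=100A_1(2+4A_2+L_0)/\delta.$$

Fix the slot $b$, and drop its index from $z$, $s$, $w$, $q$, and $\chi$. Write $\psi=\psi(z_+,s)$.

*The case $s\le1$ is impossible.* Here $q=\|z_+\|^2$. The gradient in $z_0$ gives $\|2\hat z_0-\bar v\|\le0.01$. Hence $\langle\hat z_0,\bar v\rangle\ge0.39$ and $\rho_b^0\le-0.9$, so $G_b=1$ by (2). Consequently,

$$\nabla_{z_+}V=(1/\psi+a)z_+\ \text{ for some }a\ge0,\qquad\partial_sV=s/\psi-A_1\chi\mu'(s).$$

Thus $\|z_+\|/\psi\le c_0$. If $s<0$, then also $|s|/\psi\le c_0$. Since $\psi^2=1+\|z_+\|^2+s^2$, we get $\psi\le2$ both for $s<0$ and for $0\le s\le1$.

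It follows that $\|z_+\|\le\delta/10$ and $s\ge-1$. Then $\chi\ge1/2$ and $\mu'(s)=1$, so $\partial_sV\le1-A_1/2<-c_0$. This is a contradiction.

*The case $s>1$.* If $q\ge\delta^2$, the gradient in $(z_+,s)$ is $(z_+,s)/\psi$, whose norm is at least $1/\sqrt2$. So $q<\delta^2$.

Consider the direction $X=(\partial_s\Phi(w,s),1)$. It leaves $z_0$, and hence $\rho^0$, unchanged. By Lemma 3, $\partial_Xq=0$. Therefore

$$\partial_XV=\frac{s+\langle z,\partial_s\Phi\rangle}{\psi}-A_1\chi\mu'(s)G_b.$$

Since $\langle\Phi,\partial_s\Phi\rangle\ge0$, the numerator is at least $s-C_0\delta\ge s/2$. At most $s$ levels are switched on, so $\|z_+\|\le\sqrt s+\delta$ and $\psi\le\sqrt6\,s$. The fraction thus lies in $[1/5,C_0]$. Since $|\partial_XV|\le C_0c_0\le1/10$, we obtain

$$\tfrac1{10}\le A_1\chi\mu'(s)G_b\le C_0+1.\tag{8}$$

Together with $|G_b|=1$, this gives $G_b=1$ and $\chi\ge1/(10A_1)$.

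The term $-A_3\chi$ has $z$-gradient of norm at least $A_3\chi\sqrt q$. The other terms contribute at most $1+4A_2+L_0$. Our choice of $A_3$ forces $\sqrt q\le\delta/10$, so $\chi\ge1/2$. Now (8) gives $\mu'(s)\le1/2$. Hence $s>J+2$ and $\Gamma_b=1$.

Finally, $G_b=1$ and (2) imply $\rho_b^0<3/2$, that is, $\langle\hat z_0,\bar v\rangle>0.15$. Since $\|\hat w-\hat z_0\|\le\|w-z_0\|\le\delta$, we conclude that $\langle\hat w,\bar v\rangle\ge0.1$. ∎

### C. Proofs of Theorems 2 and 3

The auxiliary symbols in this part are unrelated to those of the hard instance. Let $\mathbb B$ be the unit ball of $\mathbb R^r$, and put

$$\vartheta=\frac{\alpha}{420m},\qquad\kappa=10\sqrt m\,\vartheta,\qquad I=\lceil\vartheta^{-2}\rceil,$$

$$\Psi_i(x,y,z)=\big(g_i(x),\ \nabla_yf_i(x,y),\ \nabla_xf_i(x,y)+\nabla g_i(x)z\big).$$

Here $\nabla g_i$ is the transposed Jacobian. The third component equals $\nabla_{x_i}F$ when $y=g(x)$ and $z=\frac1m\sum_j\nabla_yf_j(x_j,g(x))$.

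Each agent splits its data into $S$ blocks. Each block has $I$ batches of $C(S+rI+m)I^2$ records, so

$$T=O\big(S(S+rI+m)I^3\big).\tag{9}$$

Let $\Psi_i^{jt}$ be the empirical version of $\Psi_i$ from batch $t$ of block $j$. A unit vector $a\in\mathbb R^S$ defines a *run*, with $x_i^0=0$ and, for $0\le t<I$,

$$(u_i^t,v_i^t,p_i^t)=\sum_ja_j^2\,\Psi_i^{jt}(x_i^t,y^t,z^t),\qquad x_i^{t+1}=x_i^t-p_i^t/5.\tag{10}$$

The vectors $y^t$ and $z^t$ are the averages of the $u_i^t$ and of the $v_i^t$. They lie in $\mathbb B$. The recursion is explicit in the order $u,y,v,z,p$.

Let $X_i^t$ be the set of points $x_i^t$ obtained from (10) as $a$ ranges over the sphere and the earlier $y$ and $z$ range freely over $\mathbb B$. Agent $i$ can determine this set from its own data.

A *profile* is a tuple $(y,z,(u_i,v_i)_i)$ of points in $\mathbb B$. It is *consistent* if $y$ and $z$ are within $2\kappa$ of the averages of the $u_i$ and of the $v_i$, respectively. Agent $i$ *certifies* $(y,z,u_i,v_i)$ by $(j,t,x_i)$ if $x_i\in X_i^t$ and

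$$\|\Psi_i^{jt}(x_i,y,z)-(u_i,v_i,0)\|\le8\kappa.$$

**Lemma 6.** With probability at least $0.99$, all of the following hold.

(i) Every run has a time $t$ with $\max_i\|p_i^t\|\le\kappa$.

(ii) Suppose a run has $\max_i\|p_i^t\|\le2\kappa$, and each vector of a profile is within $\kappa$ of its counterpart at time $t$. Then the profile is consistent, and each agent $i$ certifies its part by $(j,t,x_i^t)$ for every $j$.

(iii) If all agents certify their parts of a consistent profile, their points form an $\alpha$-stationary point.

*Proof.* The set $X_i^t$ is independent of the batches numbered $t$. It is the image, under a $C^I$-Lipschitz map, of a set of radius $O(\sqrt I)$ in dimension $S+2rI$. Hence $X_i^t\times\mathbb B^2$ has a $c\vartheta$-net whose size has logarithm $O((S+rI)I)$.

The single-record versions of $\Psi_i$ are bounded and Lipschitz on this set, with absolute constants. By Hoeffding's inequality in Hilbert space [21], an average of $b$ records has error above $\vartheta/2$ at a fixed point with probability at most $2e^{-cb\vartheta^2}$. A union bound shows that, with probability at least $0.99$,

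$$\|\Psi_i^{jt}-\Psi_i\|\le\vartheta\quad\text{on }X_i^t\times\mathbb B^2,\ \text{ for all }i,j,t.$$

We work on this event.

(i) The errors in $y^t$ and $z^t$ are at most $\vartheta$ and $2\vartheta$. Thus $\|p_i^t-\nabla_{x_i}F(x^t)\|\le4\vartheta$. Assumption 1 gives

$$\|\nabla_{x_i}F(x)-\nabla_{x_i}F(x')\|\le2\|x_i-x_i'\|+3\|x-x'\|/\sqrt m,$$

so $\nabla F$ is $5$-Lipschitz. Therefore

$$F(x^{t+1})\le F(x^t)-\tfrac1{10}\|\nabla F(x^t)\|^2+\tfrac{16}{10}m\vartheta^2.$$

Since $F\ge0$ and $F(0)\le m$, some $t<I$ has $\|\nabla F(x^t)\|^2\le26m\vartheta^2$. At that time, $\max_i\|p_i^t\|\le\kappa$.

(ii) Consistency is immediate. Using one batch in place of the weighted average costs $2\vartheta$. Changing $y$ and $z$ costs $3\kappa$, changing $u_i$ and $v_i$ costs $2\kappa$, and dropping $p_i^t$ costs $2\kappa$. The sum is at most $8\kappa$.

(iii) The certification inequality holds for $\Psi_i$ with tolerance $9\kappa$. Hence $y$ and $z$ are within $11\kappa$ and $22\kappa$ of their exact values at $x$. Each block of $\nabla F(x)$ then has norm at most $42\kappa$, and $42\sqrt m\,\kappa=\alpha$. ∎

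With $S=1$, Lemma 6 also proves the nonprivate claim of the introduction: the agents run (10), exchanging $u_i^t$, $v_i^t$, and $\|p_i^t\|$.

*Proof of Theorem 2.* For a closed symmetric subset $A$ of the unit sphere in $\mathbb R^S$, the *genus* $\operatorname{gen}(A)$ is the least $\ell$ for which there is an odd continuous map $A\to\mathbb R^\ell\setminus\{0\}$. The empty set has genus zero. Genus is monotone and subadditive under unions, and the sphere has genus $S$ by the Borsuk–Ulam theorem [22, Ch. 7]. For a finite disjoint union of closed symmetric sets, the genus is the maximum of their genera. We also have

$$\operatorname{gen}(A)-1\le\operatorname{gen}(A\cap\{a_j=0\})\le\operatorname{gen}(A).\tag{11}$$

For the first inequality, extend an odd map from the intersection by Tietze's theorem, take its odd part, and append the coordinate $a_j$.

Let $\mathcal T(a)\in[-2,2]^D$ list all $y^t$, $z^t$, $u_i^t$, $v_i^t$, and $\|p_i^t\|$ of the run with weights $a$. Here $D=O(mrI)$. The map $\mathcal T$ is continuous and even.

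Cover $[-2,2]^D$ by $D+1$ families of closed cubes of diameter at most $\kappa$, disjoint within each family. Slightly shrunken cells of $D+1$ shifted grids give such a cover, as in the proof of Lemma 2. The logarithm of the number of cubes is $O(D\log(D/\kappa))$.

Give a cube $\mathcal C$ the score $\operatorname{gen}(\mathcal T^{-1}(\mathcal C))$. By the properties above, some cube has score at least $S/(D+1)$.

Changing a record in block $j$ does not change $\mathcal T$ on $\{a_j=0\}$. By (11), it changes every score by at most one. This holds for all datasets. The curator publishes a cube drawn with probability proportional to $\exp(\varepsilon\cdot\text{score}/2)$, which is $\varepsilon$-private [23].

Take $S=\lceil CD^2\log(D/\kappa)/\varepsilon\rceil$. With probability at least $0.99$, the published cube has positive score, and so contains $\mathcal T(a)$ for some $a$.

The agents take the point of least norm in this cube. Each of its coordinates has modulus at most that of the corresponding coordinate of $\mathcal T(a)$. By Lemma 6(i), there is a time at which all its entries for $\|p_i^t\|$ are at most $\kappa$. The agents read a profile from the first such time. By Lemma 6(ii), this profile is consistent, and each agent can certify its part by searching its own data. Each outputs a certifying point. Lemma 6(iii) and (9) complete the proof. ∎

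*Proof of Theorem 3.* Fix a $\kappa$-net of $\mathbb B$ with $\ell\le(3/\kappa)^r$ points. Say that block $j$ of agent $i$ *supports* a quadruple $(y,z,u,v)$ of net points if the agent certifies it by some $(j,t,x_i)$, where $x_i$ is obtained with all weight on block $j$. This property depends only on that block.

For each of the $\ell^4$ quadruples, the agent publishes the number of supporting blocks plus independent Laplace noise of scale $\ell^4/\varepsilon$. One record changes each count by at most one, so the message is $\varepsilon$-private.

For each $j$, consider the run with all weight on block $j$. By Lemma 6(i) and (ii), it yields a consistent profile of net points that block $j$ of every agent supports. Some pair $(y,z)$ occurs in at least $S/\ell^2$ of these profiles.

Put $\theta=S/(2m\ell^4)$. Among the blocks with this pair, at most $\ell^2\theta$ give agent $i$ a quadruple whose count is below $\theta$. Since $m\ell^2\theta<S/\ell^2$, some consistent profile has count at least $\theta$ for every agent.

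Take $S=\lceil Cm\ell^8\log(2m\ell)/\varepsilon\rceil$. With probability at least $0.99$, every noise value has modulus below $\theta/2$. The agents select the first consistent profile whose published counts all exceed $\theta/2$. Such a profile exists, and its true counts are positive. Each agent outputs a certifying point. Lemma 6(iii) and (9) complete the proof. ∎
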